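# A Harmonic Mean Sets the Width Needed for Set Complement

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Set Complement Task, a model reads $s$ distinct tokens from a vocabulary of size $v$ and must output the uniform distribution on the remaining $k=v-s$ tokens. Zsámboki et al. proved that their minimal transformers need embedding dimension $v-1$ to be exactly unbiased. We determine how far this dimension can be lowered when error is measured in total variation distance. For large $v$, with $s/v$ tending to a constant in $(0,1)$, there is a sharp threshold at the harmonic mean $2kv/(v+k)$. A constant factor below it, every model that ends in a linear unembedding and a softmax has constant error on all but an exponentially small fraction of inputs, whatever its depth, normalization or numerical precision. At the threshold, we construct a model whose error tends to zero on every input. This construction has no useful bound on its weights. For the mean error at a fixed length, a one-layer transformer with a feedforward block of linear size comes arbitrarily close to the threshold.

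## 1 Introduction

An agent that explores by sampling should know which moves remain available, and should not favor some of them without reason. Zsámboki et al. (2025) isolate this skill as the Set Complement Task. Their Theorem 4.2 shows that a single-layer, attention-only transformer with constant attention needs embedding dimension $d\ge v-1$ to solve it, and their experiments use this dimension.

That theorem requires the logits of all legal tokens to be exactly equal. The experiments instead measure total variation distance (TVD) and vary the normalization layers. This leaves open how much width the task needs under the metric by which it is evaluated, and whether a better architecture could manage with much less.

Our main contribution is Theorem 4.3, which answers this for all architectures with a linear-softmax output. When the input contains a fixed fraction of the vocabulary and $k$ tokens remain legal, the width needed for vanishing TVD is asymptotically

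$$d^*(v,k)=\frac{2kv}{v+k}.$$

For example, when half of the tokens have been seen, the threshold is $2v/3$. The lower bound holds for almost all inputs and the upper bound holds for all inputs, so the average case and the worst case have the same threshold. Averaged over all lengths, vanishing TVD requires $d\ge(1-o(1))v$. Thus the bound of Zsámboki et al. can be improved by a constant factor on long inputs, but only by $o(v)$ on the task as a whole.

In Subsection 4.4 we turn to the training loss. Its mean has the same threshold, but its worst case has the larger threshold $\min(2k,v)$. In Subsection 4.5 we realize the upper bounds by transformers. All our results concern expressivity, and we make no claims about training.

## 2 Related Work

*Length generalization* on this task was studied by Zsámboki et al. (2025) through attention dispersion (Hahn, 2020; Veličković et al., 2025), for which they propose post-normalization as a remedy. The obstruction studied here lies in the output layer, so no placement of normalization layers removes it.

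The *softmax bottleneck* (Yang et al., 2018) is the restriction of logits to a low-dimensional subspace. Rauh (2013) studies the resulting worst-case divergence over all target distributions. Dana et al. (2024) bound transformers by arbitrary encoders with a linear unembedding, as we do. Closest to our work, Zucchet et al. (2026, Theorem 7) use neighborly polytopes to show that width $2k$ is necessary and sufficient to represent every uniform distribution on $k$ tokens, when the width is below the vocabulary size. Their lower bound concerns exact representation and the worst support. Ours allows constant error and applies to almost every support. Our construction shows that $2k$ is not the threshold for vanishing TVD when $k$ is proportional to $v$, even for the worst support.

*Face counts of polytopes* govern the exact problem, because the representable supports are faces of the convex hull of the unembedding vectors. Donoho and Tanner (2005) and Schneider (2020) give thresholds for random polytopes. For most $k$-sets to be faces in Schneider's model, the threshold is the arithmetic mean $(v+k)/2$. The best possible threshold for *exact* faces is $d^*$. This follows readily from the Upper Bound Theorem (McMullen, 1970) and the evenness condition of Gale (1963), and we do not claim it as new. Our contributions are that approximation cannot lower this threshold, and that approximation makes it attainable on all sets at once.

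Two *tools from discrete geometry* enter the proofs. Lemma A.3 uses a partition of the Boolean cube familiar from sampling arguments for linear programming (Gärtner & Welzl, 2001; Brise & Gärtner, 2011). Appendix B glues matrices at separated scales, in a block version of the union construction of Lawrence and Weinberg (1981). Ramírez Alfonsín (2001) applied that construction to McMullen's problem, which concerns separating point sets after removing one point.

## 3 Preliminaries

### 3.1 The Set Complement Task

The vocabulary is $\mathbb V=\{1,\dots,v\}$. An input $\mathbf t=(t_1,\dots,t_s)$ is a sequence of $1\le s<v$ distinct tokens. We write $S$ for its underlying set, $T=\mathbb V\setminus S$ for the set of *legal tokens*, and $k=|T|$. The target is the uniform distribution $u_T$ on $T$. We abbreviate $d^*=d^*(v,k)$ and note that $k\le d^*\le\min(2k,v)$.

### 3.2 Models of Given Width

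A *model of width $d$* has the form

$$p(\mathbf t)=\operatorname{softmax}(h(\mathbf t)\mathbf U+\mathbf b),\qquad \mathbf U\in\mathbb R^{d\times v},\quad \mathbf b\in\mathbb R^v,$$

where $h$ is an arbitrary map from inputs to $\mathbb R^d$. This includes transformers of embedding dimension $d$ with any depth, attention, positional encoding and normalization. It excludes external masking of logits and mixtures of softmaxes. Our constructions use $\mathbf b=0$.

### 3.3 Metrics

We consider

$$\operatorname{TVD}(\mathbf t)=\frac12\|p(\mathbf t)-u_T\|_1,\qquad \operatorname{KL}(\mathbf t)=\frac1k\sum_{j\in T}\log\frac{1}{k\,p(\mathbf t)_j}.$$

The second is the expected negative log likelihood (NLL) of a uniformly sampled legal token, minus its optimal value. The *mean* at length $s$ is taken over uniformly random inputs of that length. Logarithms are natural, and $x_+=\max(x,0)$.

## 4 Theoretical Analysis

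### 4.1 A Hardcoded Solution for Typical Inputs

A *run* of a finite set $A$ of integers is a maximal block of consecutive elements. Cut each run from the left into adjacent pairs and at most one singleton, and call these the *pieces* of $A$. Their number is

$$\kappa(A)=\sum_{\text{runs }R}\lceil |R|/2\rceil\le|A|.$$

**Example 4.1.** Assign the polynomial $(x-j)(x-j-1)$ to a piece $\{j,j+1\}$, and $(x-j)^2$ to a piece $\{j\}$. The product $P_A$ over all pieces has degree $2\kappa(A)$. It vanishes on $A$ and is at least $1$ at every other integer.

Let $\mathbf U_{r,j}=j^r$ for $1\le r\le d$, so that the columns are the vertices of a cyclic polytope. If $2\kappa(T)\le d$, the logits $-\Lambda P_T(j)$ are available up to an additive constant. As $\Lambda\to\infty$, both TVD and KL tend to zero.

The harmonic mean is the typical value of $2\kappa(T)$.

**Lemma 4.2.** Adding an element to a set increases $\kappa$ by $0$ or $1$. If $A$ contains each of $1,\dots,n$ independently with probability $\tau$, then

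$$\frac{\tau n}{1+\tau}\le\mathbb E\kappa(A)\le\frac{\tau n}{1+\tau}+1,\qquad \operatorname{Var}\kappa(A)\le\frac n4.$$

Moreover, each one-sided deviation of at least $x$ from the mean has probability at most $e^{-2x^2/n}$.

*Proof.* A new element joins two runs of lengths $a,b\ge0$. The change $\lceil(a+b+1)/2\rceil-\lceil a/2\rceil-\lceil b/2\rceil$ is $1$ if both are even, and $0$ otherwise. The variance and tail bounds follow from the bounded differences inequalities (Boucheron et al., 2013).

Let $q_j$ be the probability that a piece starts at $j$. Then $q_0=0$ and $q_j=\tau(1-q_{j-1})$. Summing gives $(1+\tau)\mathbb E\kappa(A)=\tau n+\tau q_n$. ∎

Example 4.1 needs width $2k$ when no two legal tokens are adjacent. It also leaves open whether a model that tolerates small errors could be much narrower.

### 4.2 The Width Threshold

**Theorem 4.3.** The following statements hold.

(a) For every $\gamma\in(0,1)$ there are $\varepsilon,c,k_0>0$ with the following property. Suppose that $s\ge\gamma v$, $k\ge k_0$ and $d\le(1-\gamma)d^*$. Then every model of width $d$ has $\operatorname{TVD}(\mathbf t)>\varepsilon$ on all but an $e^{-ck}$ fraction of the inputs of length $s$.

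(b) There is an absolute constant $C$ such that, for all $v$ and $d$, some model of width $d$ satisfies

$$\operatorname{TVD}(\mathbf t)\le\frac{(d^*(v,k)-d)_++Cv^{9/10}}{k}$$

on every input $\mathbf t$ of every length, where $k=v-|\mathbf t|$.

See Appendices A and B for the proof. The assumption $s\ge\gamma v$ cannot be dropped, because the uniform distribution on $\mathbb V$ has TVD $s/v$. When $k\to\infty$ and $k=o(v)$, part (a) and Example 4.1 give the threshold $(2+o(1))k$.

**Corollary 4.4.** Let $v\to\infty$.

(a) Suppose that $s/v\to\rho\in(0,1)$ and $d/v\to\delta$, and put $\delta^*=2(1-\rho)/(2-\rho)$. If $\delta<\delta^*$, the mean TVD at length $s$ stays bounded away from zero for all models. If $\delta\ge\delta^*$, there are models whose worst-case TVD at length $s$ tends to zero.

(b) If the mean TVD, averaged over $1\le s<v$, tends to zero, then $d\ge(1-o(1))v$.

*Proof.* Part (a) is immediate. For (b), suppose that $d\le(1-\gamma)v$. At the lengths $\gamma v/4\le s\le\gamma v/2$ we have $d^*\ge k\ge(1-\gamma/2)v$. Hence Theorem 4.3(a) applies to all of them with parameter $\gamma/4$. ∎

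### 4.3 How the Two Bounds Arise

For the lower bound, consider the vectors that are orthogonal to every available logit vector and nonnegative on $S$. They form a cone, and each of them certifies an obstruction to representing $u_T$. The Upper Bound Theorem says that this cone is usually nonzero below the threshold. That alone is insufficient, because a certificate with little mass on $S$ is defeated by a small error.

We first show that the cone is wide. We then project a Gaussian vector onto it. The projection does not depend on which of its positive coordinates belong to $S$. Consequently $S$ receives a fixed share of the positive mass, except with exponentially small probability.

For the upper bound, we split the vocabulary into blocks and store many orderings of each block in different bands of rows of $\mathbf U$. The hidden state selects orderings by choosing the row at which it starts. For every input, some starting row makes the blocks look typical on average. The few legal tokens that still do not fit are dropped.

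### 4.4 The Worst-Case NLL Needs More Width

Dropping legal tokens is cheap in TVD but expensive in KL. This difference changes the worst-case threshold.

**Proposition 4.5.** (a) In the setting of Corollary 4.4(a), the mean KL stays bounded away from zero if $\delta<\delta^*$, and can tend to zero if $\delta>\delta^*$.

(b) Let $w=\min(2k,v)$. Width $w$ allows arbitrarily small KL on all inputs of length $s$. Conversely, suppose that $\gamma\in(0,1)$, $s\ge\gamma v$, $w\ge4/\gamma$ and $d\le(1-\gamma)w$. Then every model of width $d$ has $\operatorname{KL}\ge\gamma^4/64$ on some input of length $s$.

See Appendix C for the proof. At $s=v/2$, vanishing worst-case KL therefore needs width $(1-o(1))v$, whereas vanishing worst-case TVD needs only $2v/3$.

### 4.5 Realization by Transformers

Consider a single layer with constant attention, followed by a ReLU feedforward block with one hidden layer:

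$$z(\mathbf t)=\mathbf E_{t_s,:}+\frac1s\sum_{i=1}^s\mathbf E_{t_i,:}\mathbf W_V\mathbf W_O,\qquad h(\mathbf t)=z(\mathbf t)+\operatorname{MLP}(z(\mathbf t)).$$

**Proposition 4.6.** (a) The model in Theorem 4.3(b) can be taken to have this form, with embedding dimension $d$ and no restriction on the number of hidden units.

(b) Fix $\varepsilon,\gamma>0$, let $v$ be large, and fix a length $s$ with $k\ge\gamma v$. Some transformer of this form has $d\le d^*+\varepsilon v$, has $O_{\varepsilon,\gamma}(v)$ hidden units, and has mean TVD at most $\varepsilon$ at length $s$. The entries of $\mathbf W_V/s$ and all other weights are $O_{\varepsilon,\gamma}(1)$.

See Appendix D for the proof.

## 5 Conclusion

When a fixed fraction of the vocabulary has been seen, the width needed to approximate the Set Complement Task in TVD is the harmonic mean of the vocabulary size and the number of legal tokens. No change of architecture before the unembedding lowers it. We have not determined the optimal error below the threshold. It also remains open whether the worst-case threshold can be reached with polynomially bounded weights.

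## A Proof of Theorem 4.3(a)

Besides standard concentration inequalities, we use three published results.

- **Upper Bound Theorem** (McMullen, 1970). A $D$-dimensional polytope with $n$ vertices has at most as many faces of each dimension as the cyclic polytope with the same $D$ and $n$.
- **Evenness condition** (Gale, 1963). This cyclic polytope is simplicial. Its facets are the $D$-subsets of $\{1,\dots,n\}$ in which every run containing neither $1$ nor $n$ has even length.
- **Kinematic bound** (Amelunxen et al., 2014, Theorem I, with tolerance $1/2$). For a closed convex cone $\mathcal C\subset\mathbb R^v$, let $\sigma(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|_2^2$, where $g$ is standard Gaussian and $\Pi_{\mathcal C}$ is Euclidean projection. If $\sigma(\mathcal C)\le r-5\sqrt v$, a uniformly random subspace of codimension $r$ meets $\mathcal C$ only in $0$ with probability at least $1/2$.

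Let $L$ be the span of $\mathbf 1$, $\mathbf b$ and the rows of $\mathbf U$. Then $\dim L\le d+2$. Call $T$ *$\varepsilon$-representable* if some $f\in L$ has $\operatorname{softmax}(f)$ within TVD $\varepsilon$ of $u_T$. It suffices to bound the fraction of such $k$-sets. For any $S\subset\mathbb V$, put

$$\mathcal C_S=\{y\in L^\perp:y_j\ge0\text{ for all }j\in S\}.$$

Until the last step of the proof, we fix $\beta\in(0,1)$ and assume that

$$s\ge\beta v,\qquad d\le d^*-\beta v,\qquad v\ge v_0(\beta),\tag{1}$$

where $v_0(\beta)$ is sufficiently large. Under the measure $\mu$, each token belongs to $S$ independently with probability $\rho=s/v$, and $T$ is the complement of $S$. Lemma 4.2 gives $\mathbb E_\mu\kappa(T)\ge d^*/2$.

**Lemma A.1.** Let $2\le D\le v-2$, and let $Y\subset\mathbf 1^\perp$ be a subspace of dimension at least $v-1-D$. Then

$$\mu\{\text{no nonzero }y\in Y\text{ is nonnegative on }S\}\le\mu\{\kappa(T)\le D/2+1\}.$$

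*Proof.* Shrinking $Y$ enlarges the left side, so assume that $\dim Y=v-1-D$. Then $Y$ is the space of affine dependencies of points $a_1,\dots,a_v$ that affinely span $\mathbb R^D$.

Consider a set $S$ in the event on the left, with $T\ne\emptyset$. Since $Y\ne0$, also $S\neq\emptyset$. No nonzero $y\in Y$ vanishes on $S$, so the points indexed by $T$ are affinely independent. Their affine hull is disjoint from the convex hull of the points indexed by $S$, since a common point would give a nonzero $y\in Y$ that is nonnegative on $S$.

Separate these two sets strictly. The separating affine function is bounded on one side on the affine hull, hence constant there. Thus $T$ indexes exactly the points on a proper face of dimension $|T|-1$ of $\operatorname{conv}\{a_j\}$. Different sets $T$ give different faces.

By the Upper Bound Theorem, the number of such $T$ of each size is at most the number of faces with that many vertices of a cyclic $D$-polytope on at most $v$ vertices. A facet of that polytope has at most two odd runs. By monotonicity of $\kappa$, all its faces have $\kappa\le D/2+1$. Finally, $\mu$ gives equal weight to sets of equal size, and $T=\emptyset$ belongs to the event on the right. ∎

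**Lemma A.2.** We have $\mu\{\sigma(\mathcal C_S)\le\beta v/4\}\le2e^{-\beta^2v/9}$.

*Proof.* Let $F$ be a uniformly random subspace of codimension $r=\lfloor\beta v/2\rfloor$. For fixed $F$, apply Lemma A.1 to $Y=L^\perp\cap F$ with $D=d+1+r$. By (1), $D\le d^*-\beta v/2+1$. Lemma 4.2 then gives

$$\mu\{\mathcal C_S\cap F=\{0\}\}\le\mu\left\{\kappa(T)\le\frac{d^*}2-\frac{\beta v}4+\frac32\right\}\le e^{-\beta^2v/9}.$$

If $\sigma(\mathcal C_S)\le\beta v/4$, the kinematic bound shows that $\mathcal C_S\cap F=\{0\}$ with probability at least $1/2$ over $F$. Average over $F$. ∎

**Lemma A.3.** Fix $g\in\mathbb R^v$ and let $y(S)=\Pi_{\mathcal C_S}g$. Under $\mu$, conditionally on $y(S)=y$, the tokens in $P=\{j:y_j>0\}$ belong to $S$ independently with probability $\rho$.

*Proof.* Suppose that $y(S)=y$ and that $S'$ agrees with $S$ outside $P$. The constraints indexed by $P$ are strict at $y$, so $\mathcal C_S$ and $\mathcal C_{S'}$ agree near $y$. Hence $y$ locally minimizes the distance to $g$ over $\mathcal C_{S'}$. By convexity, $y(S')=y$. The event $\{y(S)=y\}$ therefore depends only on $S\setminus P$. ∎

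Put $\eta=\beta^2/64$. Call $S$ *rigid* if

$$\sum_{j\in S}y_j\le\eta\sqrt v\,\|y\|_2\tag{2}$$

for every $y\in\mathcal C_S$.

**Lemma A.4.** We have $\mu\{S\text{ is rigid}\}\le4e^{-2\eta^2v}$.

*Proof.* Call a vector $y\ne0$ *spread* if $\|y\|_1\ge(\beta/16)\sqrt v\,\|y\|_2$.

First fix $S$ with $\sigma(\mathcal C_S)>\beta v/4$, and let $y=\Pi_{\mathcal C_S}g$ for Gaussian $g$. The map $g\mapsto\|y\|_2$ is $1$-Lipschitz, so its variance is at most $1$. By Chebyshev's inequality and the law of large numbers, with probability at least $1/2$ we have both $\|y\|_2^2\ge\beta v/8$ and $\|g\|_4^4\le4v$. Projection onto a cone satisfies $\langle g,y\rangle=\|y\|_2^2$, so Hölder's inequality gives

$$\|y\|_2^2\le\|g\|_4\|y\|_{4/3}\le\|g\|_4\|y\|_1^{1/2}\|y\|_2^{1/2}.$$

Thus $\|y\|_1\ge\|y\|_2^3/\|g\|_4^2$, and $y$ is spread with probability at least $1/2$.

Next fix $g$, draw $S$ from $\mu$, and condition on $y(S)=y$ for a spread vector $y$. Since $y\perp\mathbf 1$, its positive coordinates sum to $\|y\|_1/2$. It has no negative coordinate in $S$. By Lemma A.3, $\sum_{j\in S}y_j$ is a sum of independent terms with total mean

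$$\rho\|y\|_1/2\ge2\eta\sqrt v\,\|y\|_2.$$

By Hoeffding's inequality, (2) holds with conditional probability at most $e^{-2\eta^2v}$.

Compute in both orders the joint probability that $y(S)$ is spread and satisfies (2). We obtain

$$\tfrac12\,\mu\{S\text{ is rigid and }\sigma(\mathcal C_S)>\beta v/4\}\le e^{-2\eta^2v}.$$

Adding the bound of Lemma A.2 finishes the proof. ∎

**Lemma A.5.** If $T$ is $\varepsilon$-representable and $3\sqrt\varepsilon\le\eta$, then $S\cup E$ is rigid for some $E\subset T$ with $|E|\le4\varepsilon v$.

*Proof.* Let $q=|T|\operatorname{softmax}(f)$, where $f\in L$ represents $T$. Then $\log q\in L$ and $\|q-\mathbf 1_T\|_1\le2\varepsilon v$. The set $E=\{j\in T:q_j<1/2\}$ has at most $4\varepsilon v$ elements. Define

$$z_j=\begin{cases}\log q_j,&j\in T\setminus E,\\ (\log 2q_j)_+,&j\in S\cup E.\end{cases}$$

For $x\ge1/2$ we have $(\log x)^2\le(x-1)^2/x\le|x-1|$. Consequently $z_j^2\le|q_j-1|$ on $T\setminus E$, $z_j=0$ on $E$, and $z_j^2\le2q_j$ on $S$. Hence $\|z\|_2^2\le4\varepsilon v$.

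On $S\cup E$ we have $\log q_j\le z_j-\log2$. Every $y\in\mathcal C_{S\cup E}$ therefore satisfies

$$0=\langle y,\log q\rangle\le\langle y,z\rangle-\log2\sum_{j\in S\cup E}y_j.$$

The Cauchy–Schwarz inequality and $2/\log2<3$ give the claim. ∎

*Proof of Theorem 4.3(a).* First assume (1). Let $H$ denote binary entropy, and choose $\varepsilon>0$ with

$$3\sqrt\varepsilon\le\eta,\qquad H(4\varepsilon)+4\varepsilon\log(1/\beta)\le\eta^2.$$

Map each $\varepsilon$-representable $k$-set to the rigid set $S\cup E$ of Lemma A.5. Each rigid set has at most $e^{H(4\varepsilon)v}$ preimages, and $\mu(S)\le\beta^{-4\varepsilon v}\mu(S\cup E)$. Also $\mu\{|S|=s\}\ge1/(v+1)$, because $s$ is the mode of the binomial distribution. By Lemma A.4, the fraction of $k$-sets that are $\varepsilon$-representable is at most

$$4(v+1)e^{-\eta^2v}\le e^{-\eta^2v/2}.\tag{3}$$

Now assume the hypotheses of the theorem, and take $\beta=\gamma^2/4$ and $k_0=v_0(\beta)$. If $k\ge\gamma v/4$, then $d^*-d\ge\gamma k\ge\beta v$. Thus (1) holds, and (3) proves the claim.

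Otherwise let $v'=\lceil4k/\gamma\rceil\le\min(v,5k/\gamma)$. Sample a uniformly random $k$-set $T$ by first choosing a $v'$-set $W$ and then choosing $T\subset W$. The TVD between $p$ and $u_T$ equals $\sum_{j\in T}(1/k-p_j)_+$, so conditioning $p$ on $W$ cannot increase it. Hence an $\varepsilon$-representable set remains so for the restriction of $L$ to $W$. We have $v'-k\ge3v'/4$ and

$$d^*(v',k)-d\ge2k(1-\gamma/4)-2k(1-\gamma)\ge\beta v'.$$

Thus (3) applies within every $W$, with $v'\ge k$ in place of $v$. Averaging over $W$ proves the theorem with $c=\eta^2/2$. ∎

## B Proof of Theorem 4.3(b)

For $A\subset\{1,\dots,B\}$, write $m(A)=B|A|/(B+|A|)$.

**Lemma B.1.** There are permutations $\pi_0,\dots,\pi_{B^2-1}$ of $\{1,\dots,B\}$ such that every subset $A$ satisfies

$$\frac1{B^2}\sum_i\big(\kappa(\pi_iA)-m(A)\big)_+\le3\sqrt B.$$

*Proof.* Let $\pi$ be uniformly random, and let $A'$ contain each element independently with probability $|A|/B$. Couple $\pi A$ and $A'$ as initial segments of one random ordering. Their symmetric difference then has expected size at most $\sqrt B/2$. Lemma 4.2 gives

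$$\mathbb E\big(\kappa(\pi A)-m(A)\big)_+\le\frac{\sqrt B}2+\frac{\sqrt B}2+1\le2\sqrt B.$$

Choose the $B^2$ permutations independently. Each summand lies in $[0,B]$, so by Hoeffding's inequality a given $A$ fails with probability at most $e^{-2B}$. A union bound over the $2^B$ subsets finishes the proof. ∎

*Proof of Theorem 4.3(b).* Let $B=\lceil v^{1/5}\rceil$ and $n=\lceil v/B\rceil$. Pad the vocabulary to size $nB$ with tokens that are never legal, whose columns we delete at the end. Label tokens by $(b,j)$, with block $1\le b\le n$ and position $1\le j\le B$.

Put $R=d-B^4-n$. If $R<0$, the claimed bound is at least $1$ for large enough $C$, because $d^*\ge k$. So assume that $R\ge0$.

**The unembedding.** Number the rows $0,\dots,d-1$. Row $r$ lies in *band* $\lfloor r/B^2\rfloor$ and has *type* $i(r)=\lfloor r/B^2\rfloor\bmod B^2$. For a large $\lambda$ chosen below, set

$$\mathbf U_{r,(b,j)}=\lambda^{rb}\,\pi_{i(r)}(j)^r.$$

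**Allocating rows.** Fix a legal set $T$ of size $k$. Let $T_b$ be its set of positions in block $b$, and put $m_b=m(T_b)$. Concavity of $x\mapsto Bx/(B+x)$ gives

$$2\sum_bm_b\le\frac{2knB}{nB+k}\le d^*+2B.$$

Choose integers $0\le a_b\le\lfloor m_b\rfloor$ whose sum is $\min(\sum_b\lfloor m_b\rfloor,\lfloor R/2\rfloor)$. Then

$$2\sum_b(m_b-a_b)\le\max(2n,\ d^*+2B-R+1)\le(d^*-d)_++O(v^{4/5}).\tag{4}$$

For an offset $o\in\{0,\dots,B^4-1\}$, give block $b$ the rows

$$I_b=\{r_b,\dots,r_b+2a_b\},\qquad r_b=o+\sum_{b'<b}(2a_{b'}+1).$$

These intervals are consecutive, and they fit into the $d$ rows by the choice of $R$.

**Choosing the offset.** Call block $b$ *split* if $I_b$ meets two bands. In a split block, retain no token. In any other block, all rows of $I_b$ have the same type $i$. There, retain the tokens corresponding to $\min(a_b,\kappa(\pi_iT_b))$ pieces of $\pi_iT_b$. Let $T'\subset T$ be the set of retained tokens.

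Take $o$ uniformly at random. The numbers $a_b$ do not depend on $o$, so $r_b$ is uniform modulo $B^4$. Hence $i(r_b)$ is uniform, and block $b$ is split with probability $2a_b/B^2\le1/B$. A split block loses at most $B$ tokens. Any other block loses at most

$$2\big(\kappa(\pi_{i(r_b)}T_b)-m_b\big)_++2(m_b-a_b).$$

By Lemma B.1 and (4), some offset satisfies

$$|T\setminus T'|\le n(1+6\sqrt B)+2\sum_b(m_b-a_b)\le(d^*-d)_++O(v^{9/10}).\tag{5}$$

Fix this offset.

**Solving each block.** Let $\mathbf M_b$ be the matrix with entries $\pi_{i(r)}(j)^r$, for $r\in I_b$ and $1\le j\le B$. Some combination of its rows vanishes on the retained positions and is positive elsewhere. In a split block, take the first row. Otherwise take the coefficients of $x^{r_b}P_A(x)$, where $A$ is the union of the retained pieces and $P_A$ is as in Example 4.1. This is possible because $\deg P_A\le2a_b$.

The retained columns of $\mathbf M_b$ are linearly independent. Indeed, there are at most $2a_b$ of them, and they are nonzero multiples of Vandermonde columns with distinct nodes.

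**Gluing the blocks.** Put $\phi_b=\sum_{\ell\le b}(r_\ell-1/2)$, and keep only the rows of $\mathbf U$ in $\bigcup_bI_b$. Multiply row $r\in I_{b'}$ by $\lambda^{\phi_{b'}-rb'}$, and multiply the columns of block $b$ by $\lambda^{-\phi_b}$. The exponent of $\lambda$ in the resulting entry is

$$\phi_{b'}-\phi_b+r(b-b')=\begin{cases}\sum_{\ell=b'+1}^{b}(r-r_\ell+\frac12),&b>b',\\[2pt] 0,&b=b',\\[2pt] \sum_{\ell=b+1}^{b'}(r_\ell-r-\frac12),&b<b'.\end{cases}$$

Every summand is at most $-1/2$. As $\lambda\to\infty$, the rescaled matrix therefore tends to the block diagonal matrix with blocks $\mathbf M_b$.

In this limit, the columns indexed by $T'$ are independent, and some coefficient vector gives a row combination that is zero on $T'$ and positive elsewhere. For finite $\lambda$, project that vector onto the orthogonal complement of the rescaled columns indexed by $T'$. Since these columns are independent in the limit, the projection converges to the original vector. For large $\lambda$, the resulting combination is exactly zero on $T'$ and still positive elsewhere.

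Positive rescaling preserves this sign pattern. Hence there is $x_T\in\mathbb R^d$ such that $x_T\mathbf U$ is zero on $T'$ and positive elsewhere. There are finitely many sets $T$, so one $\lambda$ works for all of them.

Finally, set $h(\mathbf t)=-\Lambda x_T$. If $T'\ne\emptyset$, the output tends to $u_{T'}$ as $\Lambda\to\infty$, and the TVD between $u_{T'}$ and $u_T$ is $|T\setminus T'|/k$. If $T'=\emptyset$, this ratio is $1$ and bounds the TVD trivially. Inequality (5) proves the theorem for sufficiently large $\Lambda$. ∎

## C Proof of Proposition 4.5

(a) The lower bound follows from Theorem 4.3(a) and Pinsker's inequality. For $\delta>\delta^*$, apply Lemma 4.2 with $\tau=k/v$ and condition on the set having size $k$, an event of probability at least $1/(v+1)$. This shows that $2\kappa(T)\le d$ for all but an exponentially small fraction of $k$-sets. Use Example 4.1 on these sets. On the others use $h=0$, which has $\operatorname{KL}\le\log v$.

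(b) For the upper bound, use Example 4.1 if $w=2k$, and the identity unembedding if $w=v$.

For the lower bound, define $L$ as in Appendix A and fix any $w$ tokens. The vectors of $L^\perp$ supported on them form a space of dimension at least $w-d-2\ge\gamma w/2$. A vertex $y$ of its intersection with $[-1,1]^v$ has at least $\gamma w/2$ coordinates equal to $\pm1$. Since $y\perp\mathbf 1$, its positive and negative parts each have mass at least $\gamma w/4$. After possibly negating $y$, it has at most $w/2\le k$ negative coordinates.

Let $S$ index the $s$ largest coordinates of $y$. These are nonnegative and carry at least an $s/v$ fraction of the positive mass, so $\sum_{j\in S}y_j\ge\gamma^2w/4$.

Take an input with underlying set $S$. Put $q=kp(\mathbf t)$, $\theta=\gamma^2/8$ and $x=\mathbf 1_T+\theta y$. Both $x$ and $q$ are nonnegative and sum to $k$. Since $\langle y,\log q\rangle=0$, Gibbs' inequality gives

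$$k\operatorname{KL}(\mathbf t)=-\sum_jx_j\log q_j\ge-\sum_jx_j\log x_j.$$

The terms of the last sum indexed by $S$ contribute nonnegatively, because $x_j\le1$ there. On $T$ we use $x_j\log x_j\le x_j(x_j-1)$. Therefore

$$k\operatorname{KL}(\mathbf t)\ge\theta\sum_{j\in S}y_j-\theta^2w\ge\frac{\gamma^4w}{64}.$$

Since $w\ge k$, the claim follows. ∎

## D Proof of Proposition 4.6

(a) Choose reals $\theta_1,\dots,\theta_v$ that are linearly independent over $\mathbb Q$. Set $\mathbf E_{j,:}=\theta_je_1$ and $\mathbf W_V=\mathbf W_O=I$. The first coordinate of $z(\mathbf t)$ is a rational combination of the $\theta_j$ whose support is $S$, so it determines $S$. The hidden state in Appendix B depends only on $S$. Thus $h-z$ is a function of this coordinate, which takes finitely many values. A ReLU network with one hidden layer interpolates any such function.

(b) Split $\mathbb V$ into $n=\lceil v/B\rceil$ blocks of a constant size $B$, the last possibly shorter. Put $\tau=k/v$ and $a=\lceil\tau B/(1+\tau)\rceil$. Give each block $2a+1$ coordinates, so that $d\le d^*+3v/B+O(B)$. Let $\mathbf U$ be block diagonal, with entries $j^r$ for $0\le r\le2a$ in each block.

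Embed the $j$-th token of a block as $2^j$ in that block's first coordinate, and take $\mathbf W_V=2^{B+1}sI$ and $\mathbf W_O=I$. The corresponding coordinate of $z$ is $2^{B+1}\sum_{j\in S_b}2^j$, where $S_b$ is the set of seen positions in the block, plus a term in $\{0,2,\dots,2^B\}$ from the last token. It determines $S_b$ and takes $O_B(1)$ integer values.

Hence $O_B(1)$ ReLU units per block can set the block's coordinates of $h$ to the coefficients of $-\Lambda P_A$, where $A$ is the union of $\min(a,\kappa(T_b))$ pieces of $T_b$. Their weights are bounded in terms of $B$ and $\Lambda$.

The retained tokens have logit $0$, and all others have logit at most $-\Lambda$. At most $2X(T)$ legal tokens are lost, where $X(T)=\sum_b(\kappa(T_b)-a)_+$. Therefore

$$\operatorname{TVD}(\mathbf t)\le\frac{2X(T)+ve^{-\Lambda}}k.$$

If tokens are legal independently with probability $\tau$, Lemma 4.2 gives $\mathbb EX\le n(\sqrt B/2+1)$. Changing one token changes $X$ by at most $1$. The coupling used in Lemma B.1 thus shows that passing to a uniformly random $k$-set adds at most $\sqrt v/2$. The mean TVD is at most

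$$\frac{n(\sqrt B+2)+\sqrt v+ve^{-\Lambda}}{\gamma v}.$$

Choose $B$ and $\Lambda$ large in terms of $\varepsilon$ and $\gamma$, and then take $v$ large. ∎
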